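# A Margin-Based Proof of Wasserstein Robustness Certificates for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust optimization (WDRO) evaluates a classifier by its largest expected loss near the empirical distribution. For ReLU networks, Le et al. (2025) bound this quantity on both sides in terms of activation masks and give a condition under which the bounds meet. Their proof relies on an exact Lipschitz theory for networks in general position and on a separate asymptotic analysis of each loss. In this work, we give a short, self-contained proof that needs neither. We estimate only differences of two logits, which are affine on every cell, and pass to the loss by monotonicity. The argument applies to all ReLU networks and gives a sharper upper bound. It also corrects a constant: the original factor $2^{1/s}$ should be $2^{1/r}$, where $r$ is the exponent of the cost norm and $s$ is its conjugate.

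## 1 Introduction

Small changes of the input can alter the predictions of a deep network (Szegedy et al., 2014), and WDRO measures this sensitivity at the level of distributions (Mohajerin Esfahani & Kuhn, 2018; Gao & Kleywegt, 2023). A Lipschitz modulus of the loss bounds the worst-case risk, but for a non-convex loss the bound can be far from the truth. The main theorem of Le et al. (2025, Theorem 3.1) addresses this gap for ReLU networks. It states that a transport budget $\epsilon$ raises the worst-case risk by at least $\boldsymbol l\epsilon$ and at most $\boldsymbol L\epsilon$, with both slopes determined by the activation cells, and it gives a sufficient condition for $\boldsymbol l=\boldsymbol L$. We revisit this theorem and make three contributions.

1. We prove the theorem from the definitions, treating both of its losses at once. The loss is at least every margin, and a common bound on the increase of the margins also bounds the increase of the loss. With these two observations, the upper bound is Hölder's inequality along a segment, and the lower bound is the limit of a ratio of two affine functions.

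2. We remove the general position assumption and replace the upper slope by a margin slope $\boldsymbol\Lambda$. The slopes $\boldsymbol l$ and $\boldsymbol\Lambda$ are the same maximum, taken with and without a cone constraint, so the tightness condition follows by substitution.

3. We correct the statement where it fails. The two-sided bound holds with the original constant for $r\ge2$, and the equality clause does so for $r=2$. For the other values of $r$ these claims are false, and we prove both for every $r$ with the factor $2^{1/r}$. We also state the assumptions on the domain and the labels that the original proof uses implicitly, and show that they cannot be dropped.

## 2 Preliminaries

**Notations** Inputs lie in a convex set $\mathcal X\subseteq\mathbb R^n$, and labels are the basis vectors $\boldsymbol e_1,\dots,\boldsymbol e_K$ with $K\ge2$. The empirical distribution is $\mathbb P_N=\sum_i\mu_i\boldsymbol\delta_{Z^{(i)}}$, where $Z^{(i)}=(X^{(i)},Y^{(i)})$ and $\mu_i>0$. The exponents $r,s\in[1,\infty]$ satisfy $1/r+1/s=1$, and $\|A\|_{r\to s}=\sup_{\|u\|_r=1}\|Au\|_s$. A dual-norm maximizer $\mathcal M_r(g)$ is a vector $u$ with $\|u\|_r=1$ and $g^\top u=\|g\|_s$.

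For a nonempty convex set $\mathcal C$, the recession cone $\operatorname{rec}(\mathcal C)$ consists of all $u$ such that $x+tu\in\mathcal C$ whenever $x\in\mathcal C$ and $t\ge0$. The empty set has no recession directions, and $\sup\emptyset=-\infty$. The generalized Jacobian $\partial\theta(x)$ is the convex hull of all limits of Jacobians of $\theta$ along points of differentiability tending to $x$. We use nothing about it beyond this definition.

**Wasserstein Distributionally Robust Optimization (WDRO)** The cost $d((x',y'),(x,y))$ equals $\|x'-x\|_r$ if $y'=y$ and $\infty$ otherwise. The distance $\mathcal W_{d,1}(\mathbb P,\mathbb P_N)$ is the infimum of $\int d\,\mathrm d\pi$ over all couplings $\pi$ of $\mathbb P$ and $\mathbb P_N$. We fix a network $\theta\colon\mathbb R^n\to\mathbb R^K$, omit it from the notation for the loss, and study the gap

$$
\Delta(\epsilon)\triangleq\sup_{\mathbb P:\ \mathcal W_{d,1}(\mathbb P,\mathbb P_N)\le\epsilon}\mathbb E_{\mathbb P}[\ell(Z)]-\mathbb E_{\mathbb P_N}[\ell(Z)],
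$$

where $\mathbb P$ ranges over distributions on $\mathcal X\times\{\boldsymbol e_1,\dots,\boldsymbol e_K\}$.

**Losses and Margins** For $j\ne k$, define the margin $m_{jk}=\theta_j-\theta_k$. The two losses are

$$
\ell_{\rm CE}(x,\boldsymbol e_k)=\log\Big(1+\sum_{j\ne k}e^{m_{jk}(x)}\Big),\qquad
\ell_{\rm DLR}(x,\boldsymbol e_k)=\max_{j\ne k}m_{jk}(x).
$$

Here DLR means the unnormalized loss used by Le et al. (2025, equation 12). For either loss and any $c\ge0$,

$$
\ell(x,\boldsymbol e_k)\ge m_{jk}(x)\quad\text{for all } j\ne k, \tag{1}
$$

$$
m_{jk}(x')\le m_{jk}(x)+c\ \text{ for all } j\ne k\quad\Longrightarrow\quad \ell(x',\boldsymbol e_k)\le\ell(x,\boldsymbol e_k)+c. \tag{2}
$$

Both are clear for a maximum. For cross-entropy, (1) keeps one term inside the logarithm, and (2) holds because each term grows by a factor of at most $e^c$.

## 3 Margin Interpretation of WDRO for ReLU Neural Networks

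Let $\mathrm{pre}_1(x)=W_1x+b_1$ and $\mathrm{pre}_{h+1}(x)=W_{h+1}\operatorname{ReLU}(\mathrm{pre}_h(x))+b_{h+1}$, and let $\theta=\mathrm{pre}_{H+1}$. We use the masks and cells of Le et al. (2025), together with a closed version of each cell.

**Definition 3.1** (Mask and Cell). A mask is a tuple $\boldsymbol D=(D_1,\dots,D_H)$ of $0/1$ diagonal matrices, one for each hidden layer. Put

$$
J_{\boldsymbol D}=W_{H+1}D_HW_H\cdots D_1W_1,\qquad
\mathcal D_{\mathcal X}=\{\boldsymbol D\mid J_{\boldsymbol D}\in\partial\theta(x)\text{ for some }x\in\mathcal X\}.
$$

The cell $\mathcal C_{\boldsymbol D}$ is the set of $x\in\mathbb R^n$ such that $\mathrm{pre}_h(x)_q>0$ whenever $D_h(q,q)=1$ and $\mathrm{pre}_h(x)_q<0$ whenever $D_h(q,q)=0$. The closed cell $\mathcal F_{\boldsymbol D}\supseteq\mathcal C_{\boldsymbol D}$ is defined by the corresponding weak inequalities.

The closed cells cover $\mathbb R^n$. Where the sign conditions of layer $h$ hold, its ReLU acts as $D_h$. By induction over the layers, $\mathcal F_{\boldsymbol D}$ is therefore a closed convex polyhedron on which $\theta$ is affine with linear part $J_{\boldsymbol D}$. In particular,

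$$
m_{jk}(x')-m_{jk}(x)=(\boldsymbol e_j-\boldsymbol e_k)^\top J_{\boldsymbol D}(x'-x)\qquad\text{for }x,x'\in\mathcal F_{\boldsymbol D}. \tag{3}
$$

**Theorem 3.1** (WDRO for ReLU). *Let $\theta$ be any ReLU network, let $\ell$ be the cross-entropy or DLR loss, and let $\epsilon>0$. Define*

$$
\boldsymbol l\triangleq\max_{\boldsymbol D\in\mathcal D_{\mathcal X},\ j\ne k}\ \sup_{\|u\|_r=1,\ u\in\operatorname{rec}(\mathcal C_{\boldsymbol D})}(\boldsymbol e_j-\boldsymbol e_k)^\top J_{\boldsymbol D}u, \tag{4}
$$

$$
\boldsymbol\Lambda\triangleq\max_{\boldsymbol D\in\mathcal D_{\mathcal X},\ j\ne k}\ \sup_{\|u\|_r=1}(\boldsymbol e_j-\boldsymbol e_k)^\top J_{\boldsymbol D}u, \tag{5}
$$

$$
\boldsymbol L'\triangleq2^{1/r}\max_{\boldsymbol D\in\mathcal D_{\mathcal X}}\|J_{\boldsymbol D}\|_{r\to s}. \tag{6}
$$

*(a) We have $\Delta(\epsilon)\le\boldsymbol\Lambda\epsilon\le\boldsymbol L'\epsilon$.*

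*(b) Let $(\boldsymbol D,j,k,u)$ be feasible in (4). If class $k$ occurs in the sample and $\mathcal X\cap\mathcal C_{\boldsymbol D}$ contains a ray with direction $u$, then $\Delta(\epsilon)\ge\epsilon\,(\boldsymbol e_j-\boldsymbol e_k)^\top J_{\boldsymbol D}u$. In particular, if $\mathcal X=\mathbb R^n$ and every class occurs, then*

$$
\mathbb E_{\mathbb P_N}[\ell(Z)]+\boldsymbol l\epsilon\ \le\sup_{\mathbb P:\ \mathcal W_{d,1}(\mathbb P,\mathbb P_N)\le\epsilon}\mathbb E_{\mathbb P}[\ell(Z)]\ \le\ \mathbb E_{\mathbb P_N}[\ell(Z)]+\boldsymbol L'\epsilon. \tag{7}
$$

*(c) Let $\boldsymbol D^\star$ attain the maximum in (6), and let $w=\boldsymbol e_j-\boldsymbol e_k$ for some $j\ne k$. Suppose that $\mathcal M_r(J_{\boldsymbol D^\star}^\top w)\in\operatorname{rec}(\mathcal C_{\boldsymbol D^\star})$ and that $w$ is a largest increment direction of $J_{\boldsymbol D^\star}$, that is,*

$$
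\|J_{\boldsymbol D^\star}^\top w\|_s=\|w\|_r\,\|J_{\boldsymbol D^\star}\|_{r\to s}. \tag{8}
$$

*Then $\boldsymbol l=\boldsymbol\Lambda=\boldsymbol L'$.*

*Proof.* For (a), apply (3) along a segment and use (2). For (b), apply (3) along a ray and use (1). For (c), substitute the dual-norm maximizer into (4). Appendix A gives each step in full. $\square$

*Remark.* Le et al. (2025) state the theorem with $\boldsymbol L=2^{1/s}\max_{\boldsymbol D\in\mathcal D_{\mathcal X}}\|J_{\boldsymbol D}\|_{r\to s}$ in place of $\boldsymbol L'$. The two constants agree for $r=2$. For $r\ge2$ we have $\boldsymbol L'\le\boldsymbol L$, so (7) implies their two-sided bound. Equation (8) is the meaning that their equation 23 gives to "largest increment direction".

Their proof selects a sample of the maximizing class and sends mass arbitrarily far along a ray in the maximizing cell. These steps require the two assumptions in (b), and imposing them on a single maximizer of (4) already gives $\Delta(\epsilon)\ge\boldsymbol l\epsilon$. Appendix B shows that neither assumption can be dropped. It also shows that, with $\boldsymbol L$, the upper bound fails for $r<2$ and the equality clause fails for $r\ne2$.

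Working with $\boldsymbol\Lambda$ also gives a tightness criterion that does not need (8).

**Corollary 3.2** (Exact value). *Let $\mathcal X=\mathbb R^n$ and let every class occur in the sample. If some maximizer $(\boldsymbol D,j,k,u)$ of (5) satisfies $u\in\operatorname{rec}(\mathcal C_{\boldsymbol D})$, then $\Delta(\epsilon)=\boldsymbol\Lambda\epsilon$ for all $\epsilon>0$.*

Indeed, such a maximizer is feasible in (4), so the bounds in (a) and (b) agree.

## 4 Related Work

**Robustness Certificates** The closest work is Le et al. (2025), whose Appendix B contains the only earlier proof of the theorem that we know. The statement, the use of recession cones and the form of the adversarial distribution are theirs. Table 1 lists the ingredients that the margin viewpoint removes.

Table 1: Ingredients of the two proofs.

| Step | Le et al. (2025) | This work |
|---|---|---|
| Sensitivity of the network | Exact Lipschitz theorem and general position chain rule of Jordan & Dimakis (2020) | Identity (3), summed along a segment |
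| Sensitivity of the loss | A quoted norm estimate for each loss | Monotonicity (2) |
| Growth of the loss along a ray | Lemma B.1, with one asymptotic computation for each loss | Inequality (1) |
| Attack direction | A maximizing sequence in the interior of a recession cone | Any feasible direction |
| Value of the attack | Approximations under two nested limits | One inequality and one explicit limit |

The elementary tools we use are known. Lipschitz constants of logit differences appear in point-wise certification (Hein & Andriushchenko, 2017; Leino et al., 2021; Fazlyab et al., 2023). Wong & Kolter (2018) pass from margin bounds to loss bounds through monotonicity and translation invariance, which is the idea behind (2). Subdividing a segment is the classical way to bound the Lipschitz modulus of a piecewise-affine map (Scholtes, 2012). Our contribution is to observe that margins suffice for both sides of the WDRO bound and for its equality case.

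**Worst-Case Distributions** Sending a vanishing mass to infinity is a standard construction in WDRO (Mohajerin Esfahani & Kuhn, 2018; Gao & Kleywegt, 2023), and integrating a Lipschitz inequality against a coupling is equally standard. Chu et al. (2024, Theorem 3.1) and Chu (2026, Theorem 1 and Corollary 3) prove primal bounds for general losses. To apply those bounds here, one must still estimate the Lipschitz modulus and the growth rate of the network loss, which are the steps simplified above. We carry out the short transport steps directly and invoke none of these results.

## 5 Conclusions

We derived the WDRO bounds for ReLU networks from two order properties of the loss and one affine identity for the margins. The proof requires no general position assumption, nonsmooth chain rule, duality or asymptotic expansion of the loss. It applies unchanged to every loss satisfying (1) and (2). It also identifies the correct norm factor and the sharper certificate $\boldsymbol\Lambda$.

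## A Proof of Theorem 3.1

**Proof of Upper Bound** The closed cells with empty interior lie in finitely many hyperplanes. The union of the others is thus dense and closed, so they still cover $\mathbb R^n$. If one of them, $\mathcal F_{\boldsymbol D}$, meets $\mathcal X$, then $\boldsymbol D\in\mathcal D_{\mathcal X}$, because each of its points is a limit of interior points, where the Jacobian is $J_{\boldsymbol D}$.

A segment $[x,x']\subseteq\mathcal X$ therefore splits into finitely many subsegments, each contained in some $\mathcal F_{\boldsymbol D}$ with $\boldsymbol D\in\mathcal D_{\mathcal X}$. By (3) and (5), a margin increases along each subsegment by at most $\boldsymbol\Lambda$ times its length. Summing gives

$$
m_{jk}(x')\le m_{jk}(x)+\boldsymbol\Lambda\|x'-x\|_r\qquad\text{for all }j\ne k.
$$

By (2) and symmetry, $|\ell(z')-\ell(z)|\le\boldsymbol\Lambda\,d(z',z)$ whenever $d(z',z)<\infty$. If $\pi$ is a coupling of $\mathbb P$ and $\mathbb P_N$ with finite cost, then $\ell$ is $\mathbb P$-integrable and

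$$
\mathbb E_{\mathbb P}[\ell(Z)]-\mathbb E_{\mathbb P_N}[\ell(Z)]=\int\big(\ell(z')-\ell(z)\big)\,\mathrm d\pi\le\boldsymbol\Lambda\int d\,\mathrm d\pi .
$$

Taking the infimum over $\pi$ and the supremum over $\mathbb P$ yields $\Delta(\epsilon)\le\boldsymbol\Lambda\epsilon$. Finally, Hölder's inequality gives $(\boldsymbol e_j-\boldsymbol e_k)^\top J_{\boldsymbol D}u\le2^{1/r}\|J_{\boldsymbol D}u\|_s$, so $\boldsymbol\Lambda\le\boldsymbol L'$.

**Proof of Lower Bound** Let $\{x_0+tu\mid t\ge0\}$ be a ray in $\mathcal X\cap\mathcal C_{\boldsymbol D}$, and let $Z^{(i)}$ be a sample of class $k$. Put $a=(\boldsymbol e_j-\boldsymbol e_k)^\top J_{\boldsymbol D}u$ and $c=\|x_0-X^{(i)}\|_r$.

For $t\ge\epsilon/\mu_i$, move mass $\epsilon/(t+c)\le\mu_i$ from $Z^{(i)}$ to $(x_0+tu,\boldsymbol e_k)$. This mass travels a distance of at most $t+c$, so the cost is at most $\epsilon$. By (1) and (3),

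$$
\Delta(\epsilon)\ \ge\ \epsilon\,\frac{\ell(x_0+tu,\boldsymbol e_k)-\ell(Z^{(i)})}{t+c}\ \ge\ \epsilon\,\frac{at+m_{jk}(x_0)-\ell(Z^{(i)})}{t+c}\ \xrightarrow{\,t\to\infty\,}\ a\epsilon .
$$

If $\mathcal X=\mathbb R^n$ and every class occurs, this applies to every feasible $(\boldsymbol D,j,k,u)$ in (4), with any $x_0\in\mathcal C_{\boldsymbol D}$. Hence $\Delta(\epsilon)\ge\boldsymbol l\epsilon$.

**Sufficient Condition for $\boldsymbol l=\boldsymbol L'$** Dropping the cone constraint shows that $\boldsymbol l\le\boldsymbol\Lambda$. The vector $\xi=\mathcal M_r(J_{\boldsymbol D^\star}^\top w)$ is feasible in (4), and $\|w\|_r=2^{1/r}$. By (8),

$$
\boldsymbol L'=\|J_{\boldsymbol D^\star}^\top w\|_s=w^\top J_{\boldsymbol D^\star}\xi\le\boldsymbol l\le\boldsymbol\Lambda\le\boldsymbol L'. \qquad\square
$$

## B Additional Results

The following examples justify our changes to the original statement and are not used in the proof. They work for both losses, and the networks are in general position. Write $[x]_+=\max\{x,0\}$.

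The first three examples use $n=1$, $K=2$ and $\theta(x)=(-[x]_+,[x]_+)$. The active cell is $(0,\infty)$, with Jacobian $(-1,1)^\top$ of norm $2^{1/s}$. Thus

$$
\boldsymbol l=\boldsymbol\Lambda=\boldsymbol L'=2,\qquad \boldsymbol L=4^{1/s}.
$$

**The Norm Factor** Let $\mathcal X=\mathbb R$ and let both classes occur. Then $\Delta(\epsilon)=2\epsilon$ by (7), which exceeds $\boldsymbol L\epsilon$ for every $r<2$. The hypotheses of (c) hold with $w=\boldsymbol e_2-\boldsymbol e_1$, and this pair of classes also maximizes (4). Nevertheless, $\boldsymbol l\ne\boldsymbol L$ for every $r\ne2$.

**A Missing Class** Let $\mathcal X=\mathbb R$ and $\mathbb P_N=\boldsymbol\delta_{(-1,\boldsymbol e_2)}$. The only relevant margin, $m_{12}(x)=-2[x]_+$, is already maximal at the sample. Hence $\Delta(\epsilon)=0<\boldsymbol l\epsilon$.

**A Bounded Domain** Let $\mathcal X=[-1,1]$. The loss is bounded, so $\Delta(\epsilon)<\boldsymbol l\epsilon$ for all large $\epsilon$.

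**A Non-Convex Domain** Let $\theta(x)=(0,[x]_+-[x-1]_+)$ and $\mathcal X=\mathbb R\setminus[0,1]$. The Jacobian vanishes on $\mathcal X$, so $\boldsymbol L=\boldsymbol L'=0$. Moving a small mass from a sample $(-1,\boldsymbol e_1)$ to $(2,\boldsymbol e_1)$ strictly increases the expected loss. Hence $\Delta(\epsilon)>0$, and the upper bound fails.
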